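# Smoothing the Facets of the Subadditive Dual

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent work proposes to differentiate integer programs through their subadditive duals. The strongest dual functions are the facets of Gomory and Johnson, and the known facets for two or more rows have infinitely many non-differentiable points. We show that this can be avoided. For any number of rows $k\ge2$, there are tame facets that are infinitely differentiable except at two points of the torus, which is the least possible number. They are dense among the continuous minimal functions, and they attain the dual optimum of every feasible corner relaxation with positive rational costs. With one row, the only comparable function is the Gomory mixed-integer cut.

## Introduction

There is growing interest in applying gradient methods to the subadditive dual of an integer program (Chételat and Lodi 2023). Aspman, Korpas, and Mareček (2023) propose this route for training binarized neural networks. They work with *nice* programs, whose objectives have finitely many non-differentiable points, and they differentiate the dual function using tame geometry and conservative fields (Bolte and Pauwels 2021). Their example has one row and a piecewise-linear dual function, whose kinks are isolated. With two rows, the kinks of a piecewise-linear function fill whole segments.

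We ask whether the dual function can itself be nice without giving up any strength: *can a facet in two or more rows have only finitely many non-differentiable points?* Facets are the dual functions determined by the inequalities they satisfy with equality (Gomory and Johnson 1972, 2003). In particular, they are extreme points of the set of undominated dual functions.

Earlier work suggests a negative answer. The main sufficient condition in several rows concerns piecewise-linear functions (Basu et al. 2013). So do the theorems that extreme functions are dense (Basu, Hildebrand, and Molinaro 2018; Lebair and Basu 2018). The known one-row facets that are not piecewise linear have infinitely many kinks (Basu et al. 2012, 2018). Closest to our question, Di Summa (2020) proved that a continuous, piecewise $C^2$ extreme function of one variable is piecewise linear. We know of no published facet in several rows with finitely many non-differentiable points.

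Here, we show that facets with exactly two such points exist for every $k\ge2$, and that they are dense (Theorem 2). Facets with finitely many such points suffice for strong duality in rational corner relaxations (Corollary 1).

The construction has three steps. We first round a dual function to a step function. We then replace each step by a sigmoid, as one does when smoothing a binary activation, and give the function a pit at the origin whose profile is the modulus of continuity of that sigmoid. This forces any perturbation of the steps to match a perturbation of the pit. Finally, we distort one spherical step in a single coordinate direction, which leaves no perturbation at all.

## Background

We recall the dual and its facets, fix the meaning of tameness, and introduce the sigmoid. Throughout, $k\ge2$, $T=\mathbb R^k/\mathbb Z^k$, and $b\in T\setminus\{0\}$. We identify functions on $T$ with periodic functions on $\mathbb R^k$, and write $|x|$ for the Euclidean distance to $0$. The map $x\mapsto b-x$ is called *reflection*.

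**Subadditive dual.** Consider the corner relaxation of an integer program with $k$ rows and costs $c\ge0$:
$$z^*=\inf\{c^Ty:\ x+Ay=b,\ x\in\mathbb Z^k,\ y\in\mathbb Z^m_+\}.\tag{1}$$
Its subadditive dual is
$$\sup\{f(b):\ f\text{ subadditive},\ f(0)=f(\pm e_i)=0,\ f(A^j)\le c_j\},\tag{2}$$
where $A^j$ is the $j$th column of $A$. See Kocuk and Morán (2019) for the general conic form. Every feasible $f$ is periodic and satisfies $f(b)\le z^*$.

**Minimal functions and facets.** A function $\pi:T\to[0,\infty)$ is *valid* if $\sum_i\pi(x_i)\ge1$ for every finite sequence with $\sum_ix_i=b$. It is *minimal* if no other valid function lies below it. It is a *facet* if no other valid function gives equality on all the sequences where $\pi$ does.

A pair $(x,y)$ is *tight* for $\pi$ if $\pi(x)+\pi(y)=\pi(x+y)$. We call a minimal function *rigid* if no other minimal function is tight on all its tight pairs. We use the following facts, collected in Basu, Hildebrand, and Köppe (2016, Section 2).

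**Theorem 1 (Gomory and Johnson 1972, 2003; Basu et al. 2013).** *Every valid function lies above a minimal one. A function $\pi\ge0$ on $T$ is minimal if and only if it is subadditive, $\pi(0)=0$, and $\pi(x)+\pi(b-x)=1$ for all $x$. Rigid functions are facets, and facets are extreme points of the set of minimal functions.*

Given the symmetry $\pi(x)+\pi(b-x)=1$, subadditivity says that $\pi(x)+\pi(y)+\pi(z)\ge1$ whenever $x+y+z=b$. We also need the classical observation that slopes agree on tight pairs.

**Lemma 1.** *Let $f$ be subadditive and let $(x,y)$ be tight. Then $f$ has the same gradient at all those points among $x$, $y$, $x+y$ where it is differentiable.*

**Proof.** The functions $f(x+h)+f(y-h)$, $f(x+h)-f(x+y+h)$ and $f(y+h)-f(x+y+h)$ are minimized at $h=0$. ∎

**Tame topology.** Fix $r\in\{2,3,\dots,\infty\}$. A set or function on $T$ is *tame* if its restriction to $[0,1]^k$ is semialgebraic, when $r<\infty$, or definable in $\mathbb R_{\exp}$, when $r=\infty$. Both structures are o-minimal (van den Dries 1998; Wilkie 1996). In particular, a tame $C^1$ function has finitely many critical values. The restriction to the cube is needed because a non-constant continuous periodic function is not definable on all of $\mathbb R^k$.

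Our basic tame $C^r$ function is $\chi$. It vanishes for $s\le-\frac14$. For $s>-\frac14$ it equals $(s+\frac14)^{r+1}$ if $r<\infty$, and $\exp(-1/(s+\frac14))$ if $r=\infty$. It is convex on $(-\infty,0]$.

**Smoothed activations.** For $t\ge0$, let $\theta(t)$ be the unique solution of
$$\chi(\theta-t)+\chi(\theta-\tfrac12)=\chi(0).$$
Both arguments on the left are non-positive. The implicit function theorem shows that $\theta$ is $C^r$, and differentiating twice gives $\theta''\le0$. Moreover, $\theta(t)=t$ for $t\le\frac14$, and $\theta(t)=\frac12$ exactly when $t\ge\frac34$.

Given $\varepsilon>0$, let $\sigma$ be the odd extension of $\theta(3t/(4\varepsilon))$. This sigmoid is linear near $0$, has $\sigma'>0$ on $(-\varepsilon,\varepsilon)$, and equals $\pm\frac12$ outside that interval. Put
$$\omega(t)=2\sigma(t/2),\qquad t\ge0.$$
Then $\omega$ is concave and non-decreasing, and $\omega=1$ on $[2\varepsilon,\infty)$. Since $\sigma'$ is even and non-increasing on $[0,\infty)$,
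$$|\sigma(t)-\sigma(s)|\le\omega(|t-s|),\quad\text{with equality if }s=-t.\tag{3}$$

The distortion we need is a Moreau envelope in one coordinate.

**Lemma 2.** *Let $\rho_1>\varepsilon$ and $W(u)=\sigma(|u|-\rho_1)$ on $\mathbb R^k$. For $0<\eta<1/\sup\|\nabla^2W\|$, put*
$$W_\eta(x)=\min_{s\in\mathbb R}\Big(W(x-se_1)+\frac{s^2}{2\eta}\Big).$$
*Then $W_\eta$ is $C^r$, takes values in $[-\frac12,\frac12]$, agrees with $W$ outside the shell $\big||x|-\rho_1\big|<\varepsilon$, and satisfies $|W_\eta(x)-W_\eta(y)|\le\omega(|x-y|)$. The map*
$$\xi(n,t)=(\rho_1+t)n+\eta\sigma'(t)n_1e_1$$
*is a $C^1$ diffeomorphism of $S^{k-1}\times(-\varepsilon,\varepsilon)$ onto that shell. For $0\le t<\varepsilon$,*
$$\xi(n,t)-\xi(n,-t)=2tn,\qquad W_\eta(\xi(n,t))-W_\eta(\xi(n,-t))=\omega(2t).$$

**Proof.** The expression being minimized is strictly convex in $s$. With $u=x-se_1$, its optimality condition reads $x=\Phi(u):=u+\eta\,\partial_1W(u)e_1$. The map $\Phi$ is a $C^{r-1}$ diffeomorphism. It is the identity outside the shell, so it maps the shell onto itself. We have
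$$W_\eta(\Phi(u))=W(u)+\tfrac\eta2(\partial_1W(u))^2,\qquad\nabla W_\eta(\Phi(u))=\nabla W(u),$$
so $W_\eta$ is $C^r$. The bounds follow from $\min W\le W_\eta\le W$. The modulus $\omega$ holds for $W$ by (3), and is preserved by translations and minima. The remaining claims hold because $\xi(n,t)=\Phi((\rho_1+t)n)$ and $\sigma'$ is even. ∎

## Main Result

We first describe the step functions that we are going to smooth.

**Definition 1 (Staircase).** Let $\Sigma=b-\Sigma$ be a compact tame $C^r$ hypersurface in $T$. Let $\ell:T\setminus\Sigma\to\{1,\dots,N-1\}$ be locally constant, with consecutive values on the two sides of $\Sigma$, and with $\ell(x)+\ell(b-x)=N$. We call $\ell$ a *staircase of height $N$* if:

- **(A)** for some $\delta>0$, we have $\ell(x)+\ell(y)+\ell(z)\ge N$ whenever $|x+y+z-b|\le\delta$;
- **(B)** for some $\rho<\frac12$, the sphere $|x|=\rho$ is a component of $\Sigma$, and $\ell=1$ on the ball $|x|<\rho$;
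- **(C)** $\operatorname{dist}(x,\Sigma)<\rho$ for all $x\ne0,b$;
- **(D)** another component of $\Sigma$ is a sphere $|x-q|=\rho_1<\frac12$, across which $\ell$ increases outwards.

Staircases approximate every continuous minimal function. The device of creating slack before modifying a function is taken from Basu, Hildebrand, and Molinaro (2018) and Lebair and Basu (2018). The function $V$ below is a rounded form of the Gomory–Johnson fill-in.

**Proposition 1.** *Let $\pi_0$ be continuous and minimal, and let $0<\tau<\frac12$. Let $a_1,\dots,a_m\in T$, and let $c_j\ge\pi_0(a_j)$ be positive rationals. There is a staircase of height $N\ge1/\tau$ with $|\ell/N-\pi_0|\le2\tau$, such that $a_j\notin\Sigma$ and $\ell(a_j)\le Nc_j$ for all $j$.*

**Proof.** We may assume $c_j\le1$. Put $c_*=\min\{1,c_1,\dots,c_m\}$. Let $P\subset T$ be the set of sums $\sum_jy_ja_j$ with $y\in\mathbb Z^m_+$. The *cost* of $p\in P$ is the least $c^Ty$ among its representations. Let $X$ be the finite set consisting of the points of cost at most $1$, their reflections, and the $2^k$ fixed points of the reflection.

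*Step 1: rounding.* Put $\varphi_0=\tau+(1-2\tau)\pi_0$. A fine partition of unity built from $\chi$ gives a tame $C^r$ function $\varphi$ with $|\varphi-\varphi_0|\le\tau c_*/6$. After averaging $\varphi(x)$ with $1-\varphi(b-x)$, we also have $\varphi(x)+\varphi(b-x)=1$.

Choose an integer $N$ with $N\tau c_*\ge12$ and all $Nc_j$ integral, such that neither the critical values of $N\varphi$ nor its values on $X$ lie in $\mathbb Z+\frac12$. A common denominator of the $c_j$ times a large power of $2$ will do. Let $\Sigma_0=\{N\varphi\in\mathbb Z+\frac12\}$, and let $\ell_0$ be the integer nearest to $N\varphi$. Then $10\le\ell_0\le N-10$.

Let $\nu(p)$ be $N$ times the cost of $p$. The function $\nu$ is integral and subadditive. It satisfies $\nu\ge N\pi_0$, and $\nu(p)\ge Nc_*$ for $p\ne0$.

Choose $\delta_0>0$ so that $\pi_0$ varies by at most $\tau c_*/8$ over distances at most $\delta_0$. Any function $\ell_1$ with $|\ell_1-\ell_0|\le1$ satisfies $|\ell_1-N\varphi_0|\le\frac7{24}N\tau c_*$. The values of $\varphi_0$ at three points with sum $b$ add up to at least $1+\tau$. Also $N\varphi_0(x+p)-N\varphi_0(x)\le(1-2\tau)\nu(p)$ for $p\in P$. Hence
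$$\ell_1(x)+\ell_1(y)+\ell_1(z)\ge N\quad\text{if }|x+y+z-b|\le\delta_0,\tag{4}$$
$$\ell_1(x')-\ell_1(x)\le\nu(p)\quad\text{if }p\in P\setminus\{0\}\text{ and }|x'-x-p|\le\delta_0.\tag{5}$$

*Step 2: placing extra steps.* Choose $w>0$ so that $10Nw$ is less than $1$, less than $\delta_0$, and less than the distance between any two of the components of $\Sigma_0$ and the points of $X$.

Call $p\in X$ *low* if $p\in P$ and $\nu(p)<\ell_0(p)$, and *high* if $b-p$ is low. The origin is low. No point is both, since $\nu(p)+\nu(b-p)\ge N$ whenever both terms are defined. In particular, fixed points are neither. For each low $p$, draw the spheres of radii $0,w,\dots,(\ell_0(p)-\nu(p)-1)w$ about $p$ and about $b-p$. Let $\Sigma_1$ be their union with $\Sigma_0$.

Start with the points $p\pm\frac w2e_1$, for all $p\in X$ that are neither low nor high. Extend them to a maximal set $H$ that is invariant under reflection, contains no fixed point, and has its points at distance at least $w$ from each other and from $\Sigma_1$. Then
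$$\max_{x\in T}\operatorname{dist}(x,\Sigma_1\cup H)<w.\tag{6}$$
Indeed, a point $x$ at distance at least $w$ could be added to $H$ together with $b-x$, unless $|2x-b|<w$. In that case $x$ is at distance less than $w/2$ from a fixed point, and so at distance less than $w$ from $H$.

Let $\kappa>0$ be small. For each pair $\{h,b-h\}\subset H$, lower $\ell_0$ by one on the $\kappa$-ball about one of the two points, and raise it by one on the $\kappa$-ball about the other. Call the result $\ell_1$.

*Step 3: imposing the bounds.* Put $\bar w=w-2N\kappa$, which we may assume is at least $2\kappa$. For $p\in P$ and integers $i\ge\nu(p)$, put
$$R_i(p)=(i-\nu(p))\bar w+(2\nu(p)-1)\kappa.$$
Let $V(x)$ be the least $i$ such that $|x-p|<R_i(p)$ for some $p$ with $\nu(p)\le i$. Then $V\ge1$ and $V(a_j)\le Nc_j$. Since $\nu$ is non-negative and subadditive,
$$R_i(p)+\kappa\le i\bar w,\qquad R_i(p)+R_{i'}(p')+\kappa\le R_{i+i'}(p+p').\tag{7}$$
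In particular, $V$ is subadditive. We also have $V(b)\ge N$. Otherwise $b$ would be within $Nw$ of some $p\in X$ with $\nu(p)<N$. This would force $p=b$, contrary to $\nu\ge N\pi_0$. Hence $V^*(x):=N-V(b-x)$ satisfies $V^*\le V$. Define
$$\ell=\min\{V,\max\{V^*,\ell_1\}\}.$$
This is the median of the three functions, so $\ell(x)+\ell(b-x)=N$.

To describe $\ell$, we first check that $V>\ell_0$ near the closed $\kappa$-ball about any $h\in H$. Only a point $p\in X$ within $2Nw$ of $h$, with $\nu(p)\le i:=\ell_0(p)=\ell_0(h)$, could prevent this. If $\nu(p)<i$, then $|h-p|\ge(i-\nu(p))w\ge R_i(p)+3\kappa$. If $\nu(p)=i$, then $|h-p|\ge w/2$ while $R_i(p)<2N\kappa$. This proves the claim for small $\kappa$. By reflection, $V^*<\ell_0$ near these balls too.

It follows that $\ell$ differs from $\ell_1$ only near low and high points. Near a low point $p$ it equals $V$, and it rises by one across each sphere of radius $R_i(p)$ with $\max\{1,\nu(p)\}\le i<\ell_0(p)$. Let $\Sigma$ consist of these spheres, their reflections, the $\kappa$-spheres about $H$, and $\Sigma_0$. These sets are disjoint and avoid $X$, which contains the $a_j$.

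Where $\ell=\ell_1$, we have $|\ell/N-\pi_0|\le2\tau$ by Step 1. Where $\ell<\ell_1$, the same bound holds because $\ell\ge\nu(p)\ge N\pi_0(p)$ for a point $p$ within distance $\delta_0$. Reflection covers the remaining case.

*Step 4: the four conditions.* The spheres of radii $\rho=R_1(0)$ and $\rho_1=R_2(0)$ about the origin give (B) and (D).

Condition (C) is clear within distance $w/2$ of $0$ or $b$. Elsewhere, deleting $0$ and $b$ from $\Sigma_1$ does not change the distance in (6). Every other point of $\Sigma_1\cup H$ is within $O(\kappa)$ of $\Sigma$, and $\rho=w-O(\kappa)$. So (C) holds for small $\kappa$.

For (A), consider the following property of a function $g$:
$$g(x')-g(x)\le V(u)\quad\text{whenever }|x'-x-u|\le\kappa.\tag{8}$$
It holds for $V$ and $V^*$ by (7). To prove it for $\ell_1$, let $i=V(u)$ and choose $p$ with $\nu(p)\le i$ and $|u-p|<R_i(p)$. We may assume $i<N$. By (7), $|x'-x-p|<i\bar w<\delta_0$. If $p\ne0$, apply (5). If $p=0$, a rise of more than $i$ would make the segment from $x$ to $x'$ meet $i+1$ different components of the jump set of $\ell_1$. These are at least $w-2\kappa\ge\bar w$ apart, so the segment is too short.

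Maxima and minima preserve (8), so it holds for $\ell$. Now let $|x+y+z-b|\le\kappa$. If $\ell\ge\ell_1$ at all three points, apply (4). Otherwise, say, $\ell(x)=V(x)$, and (8) gives $\ell(b-z)-\ell(y)\le\ell(x)$. This proves (A) with $\delta=\kappa$. ∎

The next proposition turns a staircase into a facet.

**Proposition 2.** *Let $\ell$ be a staircase of height $N$. For all small $\varepsilon>0$ there is a tame Lipschitz function $\Pi$, of class $C^r$ on $T\setminus\{0,b\}$, such that $\Pi/N$ is minimal and rigid. It satisfies $|\Pi-\ell|\le1$, and $\Pi=\ell$ on*
$$\Omega=\{x:\ \operatorname{dist}(x,\Sigma)>\varepsilon,\ |x|>2\varepsilon,\ |b-x|>2\varepsilon\}.$$

**Proof.** Choose $\varepsilon$ so that $10\varepsilon$ is less than $\delta$, less than the radius of a tubular neighbourhood of $\Sigma$, and less than the distance between any two of $0$, $b$ and the components of $\Sigma$. The signed distance $d$ to $\Sigma$, positive on the higher side, is $C^r$ in that neighbourhood (Foote 1984). We may also assume
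$$\operatorname{dist}(x,\Sigma)<\rho-2\varepsilon\quad\text{for all }x\in\Omega.\tag{9}$$
This follows from (B) in the open $\rho$-balls about $0$ and $b$, and from (C) and compactness outside them.

Define $\Pi=\ell$ on $\Omega$, and
$$\Pi(x)=\begin{cases}\omega(|x|)&\text{if }|x|\le2\varepsilon,\\ N-\omega(|b-x|)&\text{if }|b-x|\le2\varepsilon,\\ j+\frac12+\sigma(d(x))&\text{on a collar }|d|\le\varepsilon\text{ between levels }j\text{ and }j+1,\end{cases}$$
with two exceptions. On the collar of the sphere in (D), replace $\sigma(d(x))$ by $W_\eta(x-q)$. On the reflection of that collar, put $\Pi(x)=N-\Pi(b-x)$. These two collars differ, since $\ell$ decreases outwards across the second.

Each formula remains valid within distance $2\varepsilon$ of its ball or collar. So $\Pi$ has the stated regularity. It is tame and non-negative, with $|\Pi-\ell|\le1$, $\Pi(0)=0$ and $\Pi(x)+\Pi(b-x)=N$.

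*Step 1: minimality.* On a segment of length at most $2\varepsilon$, the function $\Pi$ is constant or is given by a single formula. By (3), Lemma 2 and the concavity of $\omega$,
$$\Pi(x+y)-\Pi(y)\le\omega(|x|)=\Pi(x)\quad\text{if }|x|\le2\varepsilon.$$
This gives $\Pi(x)+\Pi(y)+\Pi(z)\ge N$ for triples with sum $b$ that have a point in the ball $|x|\le2\varepsilon$. Every $x$ outside that ball satisfies $\Pi(x)\ge\ell(x')$ for some $x'$ within distance $2\varepsilon$. So (A) handles the other triples, and $\Pi/N$ is minimal.

Now let $\tilde\Pi/N$ be a minimal function that is tight on all tight pairs of $\Pi$. We show that $\tilde\Pi=\Pi$.

*Step 2: $\tilde\Pi$ is Lipschitz.* Near $0$, the function $\Pi$ is linear on each ray from the origin. So $\tilde\Pi$ is additive and non-negative on an initial segment of each ray, and hence linear there. Subadditivity then gives $\tilde\Pi(x)\le\sum_i\tilde\Pi(x_ie_i)\le K|x|$ for small $x$ and some constant $K$. By subadditivity again, $\tilde\Pi$ is Lipschitz. It is therefore differentiable almost everywhere.

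*Step 3: the flat parts.* Let $x\in\Omega$. Prolong a shortest segment from $x$ to $\Sigma$ by slightly more than $\varepsilon$. Its endpoint $y$ lies in $\Omega$, and $|\ell(x)-\ell(y)|=1$. By (9), both $\pm(x-y)$ lie in the shell
$$Z=\{2\varepsilon<|u|<\rho-\varepsilon\}\subset\Omega,$$
where $\Pi=1$. So the lower of the points $x,y$ forms a tight pair with some $u\in Z$, and their sum is the higher point. All nearby pairs are tight as well.

By Lemma 1, $\nabla\tilde\Pi$ is almost everywhere equal to one and the same constant near $x$, $y$ and $u$. Thus $\tilde\Pi$ is locally affine on $\Omega$, and each of its gradients there occurs on $Z$. Since $Z$ is connected, $\nabla\tilde\Pi$ equals a single vector $v$ on $\Omega$.

*Step 4: the pit at the origin.* For $(n,t)\in S^{k-1}\times[0,\varepsilon]$, consider the points
$$X_0=2tn,\qquad X_1=(\rho+t)n,\qquad X_2=q+(\rho_1+t)n+\eta\sigma'(t)n_1e_1$$
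of $\mathbb R^k$. By (3) and Lemma 2, the pairs $(X_0,X_i-X_0)$ are tight for $i=1,2$. Each $X_i$ is a $C^1$ diffeomorphism onto its image for $0<t<\varepsilon$. So for almost all $(n,t)$, the function $\tilde\Pi$ is differentiable at all three points. By Lemma 1 the three gradients agree. Write their common value as $v+g(n,t)$.

The functions $\Psi_i=\tilde\Pi(X_i)-v\cdot X_i$ are Lipschitz and satisfy $\mathrm d\Psi_i=g\cdot\mathrm dX_i$ almost everywhere. At $t=\varepsilon$, each $X_i$ runs over the inner boundary of a thin shell contained in $\Omega$. So each $\Psi_i(\cdot,\varepsilon)$ is constant by Step 3.

The undistorted sphere gives
$$\mathrm d(\Psi_1-\tfrac12\Psi_0)=\rho\,g\cdot\mathrm dn.$$
There is no $\mathrm dt$ term, so $\Psi_1-\frac12\Psi_0$ does not depend on $t$. It is constant at $t=\varepsilon$, and hence everywhere. Thus $g\cdot\mathrm dn=0$, which means $g=\gamma n$ for a bounded scalar function $\gamma$. Then $\mathrm d\Psi_0=2\gamma\,\mathrm dt$. As $S^{k-1}$ is connected, $\Psi_0$ depends only on $t$, and so $\gamma=\gamma(t)$ almost everywhere.

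The distorted sphere now gives
$$\mathrm d(\Psi_2-\tfrac12\Psi_0)=\eta\gamma\,\big(\sigma''n_1^2\,\mathrm dt+\sigma'n_1\,\mathrm dn_1\big).\tag{10}$$
Integrating in $t$ from $\varepsilon$, we find
$$\Psi_2-\tfrac12\Psi_0=\text{const}+\eta n_1^2J(t),\qquad J(t)=-\int_t^\varepsilon\gamma\sigma''.$$
Because $k\ge2$, the form $n_1\,\mathrm dn_1$ is non-zero almost everywhere on the sphere. Comparing its coefficients in (10) gives $2J=\gamma\sigma'$ almost everywhere. On $(0,\varepsilon)$, the function $J/(\sigma')^2$ is locally Lipschitz, and almost everywhere
$$\Big(\frac J{(\sigma')^2}\Big)'=\frac{\sigma''(\gamma\sigma'-2J)}{(\sigma')^3}=0.$$
Hence $\gamma=\lambda\sigma'$ for a constant $\lambda$. Since $\nabla\Pi(2tn)=\sigma'(t)n$, we conclude that
$$\tilde\Pi(u)=v\cdot u+\lambda\Pi(u)\quad\text{for }|u|\le2\varepsilon.\tag{11}$$

*Step 5: the collars.* Almost every point of an undistorted collar has the form $p\pm tn$, where $p\in\Sigma$, $0<t<\varepsilon$, and $n$ is the unit normal towards the higher side. The pair $(2tn,p-tn)$ is tight by (3). Lemma 2 supplies the corresponding pairs in the collar of the sphere in (D).

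By (11), $\tilde\Pi$ is differentiable at every such point $2tn$. Applying Lemma 1 to both functions gives
$$\nabla\tilde\Pi=v+\lambda\nabla\Pi$$
almost everywhere on these collars. The same identity holds on $\Omega$ and on the ball about $0$. Both gradients are invariant under reflection, so it holds almost everywhere on $T$.

Therefore $\tilde\Pi(x)=v\cdot x+\lambda\Pi(x)$ on $\mathbb R^k$. Boundedness gives $v=0$, and evaluating at $b$ gives $\lambda=1$. ∎

**Theorem 2.** *Let $k\ge2$ and $2\le r\le\infty$. Every continuous minimal function $\pi_0$ is a uniform limit of tame Lipschitz facets $\pi$ that are $C^r$ on $T\setminus\{0,b\}$. These facets are rigid. Given finitely many points $a_j$ and positive rationals $c_j\ge\pi_0(a_j)$, they can be chosen with $\pi(a_j)\le c_j$ for all $j$.*

**Proof.** Apply Proposition 1 and then Proposition 2, and put $\pi=\Pi/N$. Then $|\pi-\pi_0|\le3\tau$ off $\Sigma$, and by continuity everywhere. For small $\varepsilon$, every $a_j\ne0,b$ lies in $\Omega$, where $\pi=\ell/N$. At $0$ and $b$ we have $\pi=\pi_0$. ∎

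The upper bounds in Theorem 2 hold exactly, so the dual optimum is attained.

**Corollary 1.** *Let $k\ge2$, let $A$ and $c\ge0$ be rational, and suppose $0<z^*<\infty$ in (1). Then (2) has an optimal solution $z^*\pi$, where $\pi$ is a tame facet that is $C^\infty$ outside a finite subset of $T$. If $c>0$, that subset is $\{0,b\}$, and $A$ may be any real matrix.*

**Proof.** Suppose first that $c>0$. Put
$$F(x)=\min_{y\in\mathbb Z^m_+}\big(c^Ty+L|x-Ay|\big).$$
This function is subadditive, with $F(A^j)\le c_j$ and $0\le F(x)\le L|x|$. Only finitely many $y$ have $c^Ty<z^*$, and none of them has $Ay=b$ in $T$. So $F(b)=z^*$ for large $L$, and $F/z^*$ is valid. Take a minimal $\pi_0\le F/z^*$. It is subadditive and at most $L|x|/z^*$, hence continuous. Apply Theorem 2 with $r=\infty$, the points $A^j$, and the rational bounds $c_j/z^*$.

In general, the columns of cost zero generate a finite subgroup $G$ of $T$, and $b\notin G$ because $z^*>0$. Apply the first case to the remaining columns on the torus $T/G$, and pull the result back to $T$. It is minimal, and smooth outside $G\cup(b+G)$. A minimal function that is tight on its tight pairs is additive on $G$. Such a function vanishes on $G$, and so descends to $T/G$. The pullback is therefore rigid. ∎

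Let us finally note three respects in which Theorem 2 is sharp.

**Proposition 3.**

1. *No minimal function is differentiable at $0$ or at $b$.*
2. *No minimal function is both semialgebraic on $[0,1]^k$ and $C^\infty$ on $T\setminus\{0,b\}$, unless it is constant on $T\setminus\{0,b\}$.*
3. *With one row and $0<b<1$, the only extreme function that is $C^2$ on each of $[0,b]$ and $[b,1]$ is the Gomory mixed-integer function $\min\{x/b,(1-x)/(1-b)\}$.*

**Proof.** (1) A gradient at the minimum $0$ would vanish. This would give $1=\pi(b)\le j\pi(b/j)\to0$ as $j\to\infty$. Symmetry handles $b$.

(2) A semialgebraic $C^\infty$ function is analytic and locally satisfies a non-zero polynomial equation $Q(x,\pi(x))=0$ (Bochnak, Coste, and Roy 1998, Proposition 8.1.8). The equation extends to the connected set $\mathbb R^k\setminus(\{0,b\}+\mathbb Z^k)$. By periodicity, $Q(\cdot,\pi(x))$ vanishes on $x+\mathbb Z^k$, and hence identically. A non-constant $\pi$ takes infinitely many values there, which forces $Q=0$.

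(3) By the theorem of Di Summa (2020) quoted in the introduction, the function is piecewise linear. It is therefore affine on both intervals. ∎

## An Example

Take $k=2$, $b=(\frac12,\frac12)$, $q=(\frac12,0)$ and $N=4$. Let $\ell=1$ on the discs $|x|<\frac15$ and $|x-q|<\frac1{20}$. Let $\ell=3$ on their reflections, and $\ell=2$ elsewhere. Then $\Sigma$ consists of four circles, and (B) and (D) hold with $\rho=\frac15$.

Condition (A) could only fail for three points of level $1$. Their sum lies within $\frac35$ of $0$ or within $\frac9{20}$ of $q$. Since $|b|=1/\sqrt2$ and $|b-q|=\frac12$, condition (A) holds.

By symmetry, it suffices to check (C) on the triangle with vertices $0$, $q$ and $(\frac14,\frac14)$. Its points with $x_1\le\frac13$ satisfy $|x|\le\sqrt5/6<\frac25$. The others satisfy $|x-q|\le\sqrt2/6<\frac14$. So every point of the triangle except $0$ is at distance less than $\frac15$ from one of the circles.

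For small $\varepsilon$, and $\eta$ as in Lemma 2, Proposition 2 yields the facet
$$\pi(x)=\tfrac12+\tfrac14\big(S(x)-S(b-x)\big),$$
$$S(x)=2\sigma\big(\tfrac12|x|\big)+\sigma\big(|x|-\tfrac15\big)+\min_{s\in\mathbb R}\Big(\sigma\big(|x-q-se_1|-\tfrac1{20}\big)+\frac{s^2}{2\eta}\Big).$$
Up to a constant, it is a signed sum of six smoothed threshold units. It is $C^r$ except at $0$ and $b$.

The minimization over $s$ is essential. If we fix $s=0$, the formula is affine in $\sigma$. Step 1 of Proposition 2 then shows that it gives a minimal function for every small $\varepsilon$, and also when $\sigma$ is perturbed slightly on an interval where $\sigma''<0$ (and extended oddly). The undistorted function is thus an average of two other minimal functions.

## Conclusions and Limitations

In two or more rows, a dual function can be optimal, extreme and tame while being smooth off a finite set. Away from that set, the ordinary chain rule applies to it.

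Our results concern existence, and we give no efficient algorithm. The facets we construct are constant outside thin collars and two small balls, and steep inside them. Their smoothness therefore does not by itself help gradient descent. Their large slope at the origin also makes them weak for continuous variables, which is why Corollary 1 is stated for pure integer programs. We do not know whether a continuous facet in two or more rows can be real-analytic off $\{0,b\}$.
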